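Claude

*Autonomous unpublished manuscript*

Article

# Strong Convergence of a Generalized Viscosity Implicit Rule with Cancelling Errors in Hilbert Space

**Abstract:** Postolache, Nandal and Chugh (*Mathematics* **2019**, *7*, 773) proved that a generalized viscosity implicit rule converges strongly to a common fixed point of finitely many nonexpansive mappings that is also a zero of two maximal monotone operators. Under their hypotheses, we extend this theorem to iterates computed with errors that are small only after cancellation. It suffices that the errors split, to any prescribed accuracy, into an absolutely small part, the differences of a sequence with small square sums, and a finite-dimensional part with bounded mass and vanishing averages. In infinite-dimensional spaces this condition is also necessary for convergence for all operators and parameters, in two cases: for the original rule when the errors lie in a finite-dimensional subspace, and for arbitrary errors when one more firmly nonexpansive factor, varying with the step, is allowed. As an application, take viscosity parameters of order $n^{-q}$, $0<q\le1$, and errors of size $n^{-s}$ along a fixed direction. Every criterion based on norms alone needs $s>q$. For alternating signs the exact range is $s>q/2$. For independent random signs, the critical exponent for convergence for all data simultaneously is $3q/4$.

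**Keywords:** generalized viscosity implicit rule; fixed point; zero point; inexact iteration; error criterion; error feedback; minimization problem

**MSC:** 47H09; 47H10; 47H05; 47J25; 65J15

## 1. Introduction

Many problems of image recovery and optimization ask for a point in the intersection of closed convex subsets of a Hilbert space [1]. These sets are often available only as fixed point sets of nonexpansive mappings or as zero sets of monotone operators. The iteration of Halpern [2] and the viscosity method of Moudafi [3] select one point of such a set and approach it in norm. They give a small weight $\alpha_n$ to an anchor or to a contraction.

Xu, Alghamdi and Shahzad [4] combined the viscosity method with the implicit midpoint rule, and Ke and Ma [5] allowed other points of the segment between consecutive iterates. Postolache, Nandal and Chugh [6] applied this rule to a product of averaged mappings and two resolvents. They proved strong convergence without any condition on the variation of the parameters. Related explicit methods for sequences of mappings are treated in [7,8]. A recent scheme of Sulaver [9] allows countably many mappings and implicit parameters that tend to zero.

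An implicit step can rarely be carried out exactly, so one needs to know which errors $e_n$ are harmless. The usual hypotheses are $\sum\|e_n\|<\infty$, as in Rockafellar [10] and Xu [11], and $\|e_n\|=o(\alpha_n)$, as in Boikanyo and Moroşanu [12]. The same two alternatives appear in [9] (Proposition 4.6), and quantitative results for inexact iterations are given in [13,14]. The square-summable criterion of Tian and Wang [15] concerns relative errors, which are tied to the current residual. Stochastic results such as [16] assume a probabilistic model for the errors.

In stochastic approximation, the whole update is multiplied by a vanishing step size. There the cancellation condition of Kushner and Clark [17] is known to be necessary and sufficient [18]. It is not sufficient for the rule of [6], whose operators act with steps that do not vanish and can resonate with the errors.

We give a condition that takes this resonance into account. Theorem 1 proves strong convergence under it, and contains the main theorem of [6] as the error-free case. Theorem 2 is a converse in infinite-dimensional spaces. It applies to the rule of [6] when the errors lie in a finite-dimensional subspace, and to arbitrary errors when the rule has one more variable factor. To our knowledge, no such characterization has been given before, even for explicit viscosity methods. We then apply the results to oscillating errors, rounding and incremental minimization.

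## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $I$ is the identity, $Fix(T)$ is the fixed point set of $T$, and $P_D$ is the metric projection onto a closed convex set $D$. For a maximal monotone operator $B$, we write $J^B_\rho=(I+\rho B)^{-1}$. We use the following standard facts [19].

- Resolvents and metric projections are firmly nonexpansive, and $Fix(J^B_\rho)=B^{-1}0$.
- $\langle u-P_Du,p-P_Du\rangle\le0$ for all $p\in D$.
- If $T$ is nonexpansive, $v_n\rightharpoonup p$ and $v_n-Tv_n\to0$, then $Tp=p$.
- If $B$ is maximal monotone, $v_n\rightharpoonup p$, $v_n'\in Bv_n$ and $v_n'\to0$, then $0\in Bp$.
- Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator.

We also use the identity

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{1}$$

Fix $\{\tau_n\}\subset(0,1)$ with $\tau_n\to0$ and $\sum\tau_n=\infty$.

**Definition 1.** A *window* is a finite interval $\mathcal I$ of nonnegative integers with $\sum_{n\in\mathcal I}\tau_n\le1$. We write $\mathcal I\to\infty$ when $\min\mathcal I\to\infty$. For a sequence $\{p_n\}$ of numbers or vectors, put

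$$[\![p_n]\!]=\limsup_{\mathcal I\to\infty}\Big\|\sum_{n\in\mathcal I}p_n\Big\|.$$

We denote by $|p_n|_{\mathcal I}$ the largest norm of a sum of the $p_n$ over a subinterval of $\mathcal I$.

The Kushner–Clark condition is $[\![e_n]\!]=0$. Every singleton is a window, so $\limsup\|p_n\|\le[\![p_n]\!]$, and $[\![p_{n\pm1}]\!]\le2[\![p_n]\!]$ if $p_n\ge0$.

Cut the nonnegative integers into consecutive windows, each as long as possible, and call them *blocks*. The sum of the $\tau_n$ over a block tends to $1$. Hence every sufficiently late window meets at most three blocks.

**Definition 2.** A *test sequence* is a weakly convergent sequence $\{v_n\}\subset H$ with $[\![\,\|v_{n+1}-v_n\|^2]\!]<\infty$. A sequence $\{e_n\}\subset H$ is *admissible* if

$$[\![\langle e_n,v_n\rangle]\!]=0\quad\text{for every test sequence }\{v_n\}.\tag{2}$$

We need three lemmas. The second is a window form of a lemma of Xu [11].

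**Lemma 1.** *Let $\mathcal I=[l,r)$, $\sigma_l=0$ and $\sigma_{n+1}=m_n\sigma_n+p_n$ for $n\in\mathcal I$, where $m_n\in[0,1]$. Then $\sigma_n$ is a convex combination of the sums $\sum_{j\le i<n}p_i$, $l\le j\le n$. In particular, $\max\|\sigma_n\|\le|p_n|_{\mathcal I}$. If $\sum_{\mathcal I}(1-m_n)\le2$, then also $|p_n|_{\mathcal I}\le4\max\|\sigma_n\|$.*

**Proof.** The first claim follows by induction from $\sigma_{n+1}=m_n(\sigma_n+p_n)+(1-m_n)p_n$. For the last claim, sum $p_n=\sigma_{n+1}-\sigma_n+(1-m_n)\sigma_n$ over a subinterval. □

**Lemma 2.** *Let $\theta\in(0,1]$, $t_n\ge0$ and $t_{n+1}\le(1-\theta\tau_n)t_n+p_n$ for large $n$. If $\limsup_{\mathcal I\to\infty}\sum_{\mathcal I}p_n<\infty$, then $\{t_n\}$ is bounded. If this upper limit is at most $0$, then $t_n\to0$.*

**Proof.** Let $\eta>0$ exceed the upper limit. On a late block $[l,r)$, Lemma 1 gives

$$t_n\le t_l\prod_{l\le i<n}(1-\theta\tau_i)+\eta\qquad(l\le n\le r).$$

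For $n=r$ the product is at most $e^{-\theta/2}$. Therefore $\limsup t_n\le\eta+\eta/(1-e^{-\theta/2})$. □

Suppose that $\|v_n\|\le M$ and $[\![\,\|v_{n+1}-v_n\|^2]\!]\le M^2$. Summation by parts and the Cauchy–Schwarz inequality give

$$[\![\langle a_n+b_{n+1}-b_n,v_n\rangle]\!]\le M\Big([\![\,\|a_n\|\,]\!]+3[\![\,\|b_n\|^2]\!]^{1/2}\Big).\tag{3}$$

The next lemma describes admissible sequences without using test sequences.

**Lemma 3.** *A sequence $\{e_n\}$ is admissible if and only if, for every $\varepsilon>0$, it can be written as*

$$e_n=a_n+(b_{n+1}-b_n)+c_n,\tag{4}$$

*where the $c_n$ lie in one finite-dimensional subspace and*

$$[\![\,\|a_n\|\,]\!]\le\varepsilon,\qquad[\![\,\|b_n\|^2]\!]\le\varepsilon^2,\qquad[\![\,\|c_n\|\,]\!]<\infty,\qquad[\![c_n]\!]=0.$$

*Every admissible sequence satisfies $[\![e_n]\!]=0$ and $[\![\,\|e_n\|^2]\!]=0$.*

**Proof.** Suppose that the decompositions exist, and let $v_n\rightharpoonup v$ be a test sequence. If $P$ is the orthogonal projection onto the span of the $c_n$, then

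$$\langle c_n,v_n\rangle=\langle c_n,v\rangle+\langle c_n,P(v_n-v)\rangle,\qquad P(v_n-v)\to0.$$

Hence $[\![\langle c_n,v_n\rangle]\!]=0$, and (3) gives $[\![\langle e_n,v_n\rangle]\!]\le4M\varepsilon$. This proves (2). Since $c_n\to0$, we also have $[\![\,\|c_n\|^2]\!]=0$, so $[\![\,\|e_n\|^2]\!]\le16\varepsilon^2$ for every $\varepsilon$.

Conversely, let $\{e_n\}$ be admissible. Replacing $H$ by the closed span of the $e_n$, we may assume that $H$ is separable.

We first show that $[\![e_n]\!]=0$. Otherwise there are windows $\mathcal I_j\to\infty$ for which the sums $S_j=\sum_{\mathcal I_j}e_n$ stay away from zero. We may take them so far apart that no window meets two of them. Constant test sequences show that $S_j\rightharpoonup0$. The sequence equal to $S_j$ on $\mathcal I_j$ and to $0$ elsewhere is then a test sequence. Now (2) gives $\|S_j\|^2\to0$, a contradiction.

Fix $\varepsilon>0$. For an orthogonal projection $P$ of finite rank and $K>0$, give the sequences on a block $[l,r)$ the norm

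$$N(v)=\max\Big\{\max_n\|v_n\|,\ \ K\max_n\|Pv_n\|,\ \ \Big(\sum_{l<n<r}\|v_n-v_{n-1}\|^2\Big)^{1/2}\Big\}.$$

We claim that, for some $P$ and $K$, the inequality $\sum\langle e_n,v_n\rangle\le\varepsilon N(v)$ holds on all late blocks. If not, take finite-rank projections $P_i$ increasing to $I$, and $K=i$. On an increasing sequence of blocks we find sequences $v$ with $N(v)=1$ and $\sum\langle e_n,v_n\rangle>\varepsilon$. Joined together and extended by zero, they form a weakly null test sequence. This contradicts (2).

By the Hahn–Banach theorem, on each late block we can write (4) with $c_n\in PH$, $b_l=b_r=0$ and

$$\sum\|a_n\|+K\sum\|c_n\|+\Big(\sum\|b_n\|^2\Big)^{1/2}\le\varepsilon.$$

Moving $Pa_n$ into $c_n$, we may assume that $Pa_n=0$. The bounds for $a$ and $b$ persist, and $\sum\|c_n\|\le\varepsilon+\varepsilon/K$.

It remains to make the partial sums of $c$ small. For $l\le n\le r$, put

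$$E_n=\sum_{l\le i<n}Pe_i,\qquad C_n=\sum_{l\le i<n}c_i,$$

so that $E_n=C_n+Pb_n$. Let $C_n'$ be the projection of $C_n$ onto the ball with centre $0$ and radius $\max_i\|E_i\|$. Define

$$c_n'=C_{n+1}'-C_n',\qquad b_n'=(I-P)b_n+E_n-C_n'.$$

The projection onto the ball is nonexpansive and fixes each $E_n$. Thus $\|c_n'\|\le\|c_n\|$ and $\|b_n'\|\le\|b_n\|$, and (4) holds with $a,b',c'$.

Since $b'$ vanishes at the ends of each block, these decompositions fit together. On the finitely many early blocks, take $a_n=e_n$. The radii of the balls tend to zero because $[\![e_n]\!]=0$, so $[\![c_n']\!]=0$. A late window meets at most three blocks, which gives the required decomposition with $3\varepsilon$ in place of $\varepsilon$. □

## 3. Main Results

For $\alpha_n\in(0,1)$ and $\lambda_n\in(0,1]$, put

$$\nu_n=\alpha_n+(1-\alpha_n)\lambda_n,\qquad\tau_n=\alpha_n/\nu_n.$$

From now on, windows and admissibility refer to this sequence $\{\tau_n\}$. Note that $\alpha_n\le\tau_n\le\alpha_n/\lambda_n$.

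**Theorem 1.** *Let $T_1,\dots,T_m$ and $V$ be nonexpansive self-mappings of $H$, and let $B_1,B_2$ be maximal monotone operators with*

$$\Gamma=\bigcap_{i=1}^mFix(T_i)\cap Fix(V)\cap B_1^{-1}0\cap B_2^{-1}0\ne\emptyset.$$

*Let $R_n:H\to H$ be firmly nonexpansive with $\Gamma\subset Fix(R_n)$. Let $g:H\to H$ be a contraction with coefficient $k\in(0,1)$, and let $x^*$ be the fixed point of $P_\Gamma g$. Given $x_0\in H$, define*

$$\begin{cases}z_n=\lambda_nx_n+(1-\lambda_n)\hat x_n,\\ y_n=\alpha_ng(x_n)+(1-\alpha_n)J^{B_2}_{\mu_n}V_nz_n,\\ \hat x_n=R_nJ^{B_1}_{\rho_n}T_m^n\cdots T_1^ny_n,\\ x_{n+1}=\hat x_n+e_n,\end{cases}\tag{5}$$

*where $V_n=(1-\beta_n)I+\beta_nV$, $T_i^n=(1-\gamma_n^i)I+\gamma_n^iT_i$, $\beta_n,\gamma_n^i\in(0,1)$ and $\rho_n,\mu_n>0$. Assume that*

- *(i) $\tau_n\to0$ and $\sum\tau_n=\infty$;*
- *(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;*
- *(iii) $0<\liminf\gamma_n^i\le\limsup\gamma_n^i<1$ for each $i$;*
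- *(iv) $\liminf\min\{\rho_n,\mu_n\}>0$.*

*If $\{e_n\}$ is admissible, then $x_n\to x^*$ strongly.*

*The conclusion remains true if $g(x_n)$ is replaced by $g_n(x_n)$, where the $g_n$ are contractions with coefficient $k$, $\{g_n(x^*)\}$ is bounded, and $\{\tau_n(g_n(x^*)-g(x^*))\}$ is admissible.*

**Proof.** We prove the more general second statement. After a translation, $x^*=0$. Put $u=g(0)$ and $u_n=g_n(0)$, so that $\langle u,p\rangle\le0$ for all $p\in\Gamma$. Inequalities below are asserted for large $n$, and $M$ denotes constants independent of $n$.

**Step 1. Reduction to prescribed anchors.** The first three lines of (5) form a fixed point equation for $\hat x_n$ with Lipschitz constant $1-\nu_n<1$. Let $\Phi_n(x,y)$ be its unique solution when $x_n$ and $g(x_n)$ are replaced by $x$ and $y$. Nonexpansiveness gives

$$\|\Phi_n(x,y)-\Phi_n(x',y')\|\le(1-\tau_n)\|x-x'\|+\tau_n\|y-y'\|.\tag{6}$$

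Following Suzuki [20], compare $\{x_n\}$ with the sequence $x'_{n+1}=\Phi_n(x_n',u_n)+e_n$, $x_0'=x_0$. By (6),

$$\|x_{n+1}-x'_{n+1}\|\le(1-(1-k)\tau_n)\|x_n-x_n'\|+k\tau_n\|x_n'\|.$$

By Lemma 2, it suffices to prove that $x_n'\to0$. We therefore drop the primes and assume that

$$y_n=\alpha_nu_n+(1-\alpha_n)w_n,\qquad w_n=J^{B_2}_{\mu_n}V_nz_n.$$

**Step 2. An estimate for one step.** By (1), (ii), (iii) and firm nonexpansiveness, there is $\kappa\in(0,1]$ such that each of the $m+4$ factors $F$ in (5) satisfies

$$\|Fv-p\|^2\le\|v-p\|^2-\kappa\|Fv-v\|^2\qquad(v\in H,\ p\in\Gamma).$$

Let $D_n$ be the sum of the squared displacements $\|Fv-v\|^2$ produced by these factors at step $n$. Apply the inequality to each factor, and apply (1) to $y_n$ and $z_n$. Move the term $(1-\nu_n)\|\hat x_n-p\|^2$ to the left and divide by $\nu_n$. Since $(1-\alpha_n)\lambda_n/\nu_n=1-\tau_n$, we obtain

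$$\|\hat x_n-p\|^2\le(1-\tau_n)\|x_n-p\|^2+\tau_n\|u_n-p\|^2-\Lambda_n\qquad(p\in\Gamma),\tag{7}$$

where

$$\Lambda_n=\tau_n(1-\alpha_n)\|u_n-w_n\|^2+(1-\tau_n)\big(\kappa D_n+(1-\lambda_n)\|\hat x_n-x_n\|^2\big).$$

Put

$$\Delta_n=D_n+\alpha_n^2\|u_n-w_n\|^2+\|\hat x_n-x_n\|^2.$$

The vector $\lambda_n(\hat x_n-x_n)=\hat x_n-z_n$ is the sum of the $m+4$ displacements and $\alpha_n(u_n-w_n)$. Hence

$$\lambda_n^2\|\hat x_n-x_n\|^2\le(m+5)\big(D_n+\alpha_n^2\|u_n-w_n\|^2\big).$$

Moreover, $1-\lambda_n+\lambda_n^2\ge3/4$ and $\alpha_n\le\tau_n\le1/2$. It follows that $\Lambda_n\ge2\kappa_0\Delta_n$ for some $\kappa_0>0$. Note also that every intermediate point of step $n$ lies within $(m+6)\sqrt{\Delta_n}$ of $x_n$.

**Step 3. The sequence $\{x_n\}$ is bounded and $[\![\Delta_n]\!]<\infty$.** Take (4) with $\varepsilon=1$, and put $f_n=a_n+c_n$, so that $[\![\,\|f_n\|\,]\!]<\infty$. As in the analysis of error feedback [21], consider the shifted points $\xi_n=x_n-b_n$. We have $\xi_{n+1}-f_n=\hat x_n-b_n$, and therefore

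$$\|\xi_{n+1}-f_n\|^2-\|\xi_n\|^2=\|\hat x_n\|^2-\|x_n\|^2-2\langle b_n,\hat x_n-x_n\rangle.$$

The last term is at most $\kappa_0\Delta_n+\|b_n\|^2/\kappa_0$, and $\|x_n\|^2\ge\frac12\|\xi_n\|^2-\|b_n\|^2$. Thus (7) with $p=0$ gives

$$\|\xi_{n+1}-f_n\|^2\le(1-\tau_n/2)\|\xi_n\|^2-\kappa_0\Delta_n+M(\tau_n+\|b_n\|^2).\tag{8}$$

Let $t_n=(1+\|\xi_n\|^2)^{1/2}$. Using $\sqrt{t^2+y}\le t+y/(2t)$, we deduce that

$$t_{n+1}\le(1-\tau_n/4)t_n+\|f_n\|+M(\tau_n+\|b_n\|^2).$$

By Lemma 2, $\{\xi_n\}$ is bounded. Hence so are $\{x_n\}$, $\{\hat x_n\}$ and $\{w_n\}$. Summing (8) over a window gives $[\![\Delta_n]\!]<\infty$.

Since $[\![\,\|e_n\|^2]\!]=0$, it follows that

$$[\![\,\|x_{n+1}-x_n\|^2]\!]<\infty.\tag{9}$$

Put $\omega_n=2\langle e_n,\hat x_n-x_n\rangle+\|e_n\|^2$. The Cauchy–Schwarz inequality gives $[\![\,|\omega_n|\,]\!]=0$, and

$$\|x_{n+1}-p\|^2=\|\hat x_n-p\|^2+2\langle e_n,x_n-p\rangle+\omega_n.\tag{10}$$

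By (3), with $f_n$ in place of $a_n$, we also have $[\![\langle e_n,x_n-p\rangle]\!]<\infty$ for every $p$.

**Step 4. Two properties of the iterates.** First,

$$[\![\,|\langle h,\hat x_n-x_n\rangle|\,]\!]<\infty\qquad\text{for every }h\in\operatorname{span}\Gamma.\tag{11}$$

For $p\in\Gamma$, put $\ell_n(p)=\|x_n-p\|^2-\|\hat x_n-p\|^2$. By (10), $[\![\ell_n(p)]\!]<\infty$. By (7), $\ell_n(p)\ge-\tau_n\|u_n-p\|^2$. Together these give $[\![\,|\ell_n(p)|\,]\!]<\infty$. Now (11) follows from the identity

$$\ell_n(p)-\ell_n(0)=2\langle p,\hat x_n-x_n\rangle,$$

which is familiar from the theory of Fejér monotone sequences [19].

Second, suppose that $\langle h,p\rangle\le0$ for all $p\in\Gamma$. Then for every $\eta>0$ there is $K$ such that

$$\langle h,x_n\rangle\le\eta+K\Delta_n\qquad\text{for large }n.\tag{12}$$

Otherwise there is a subsequence along which $\langle h,x_n\rangle>\eta$, $\Delta_n\to0$ and $x_n\rightharpoonup p$. All intermediate points of the corresponding steps converge weakly to $p$, and all displacements tend to zero. Divide each displacement of $V_n$, $T_i^n$ and the two resolvents by its parameter. These parameters are bounded away from zero by (ii)–(iv). The closedness properties in Section 2 then give $p\in\Gamma$. This contradicts $\langle h,p\rangle\ge\eta$.

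**Step 5. Every admissible sequence $\{d_n\}$ satisfies $[\![\langle d_n,x_n\rangle]\!]=0$.** Decompose $d_n$ as in Lemma 3. By (3) and (9), the first two parts contribute at most $M\varepsilon$, with $M$ independent of $\varepsilon$. Expand the third part in an orthonormal basis of its span. It remains to prove that

$$[\![c_n\langle h,x_n\rangle]\!]=0\qquad(h\in H)\tag{13}$$

for every real sequence $\{c_n\}$ with $[\![c_n]\!]=0$ and $[\![\,|c_n|\,]\!]<\infty$. The vectors $h$ satisfying (13) form a closed subspace, so two cases suffice.

*Case 1: $h\in\operatorname{span}\Gamma$.* On a window starting at $l$, write

$$\langle h,x_n\rangle=\Big(\langle h,x_l\rangle+\sum_{l\le i<n}\langle h,\hat x_i-x_i\rangle\Big)+\sum_{l\le i<n}\langle h,e_i\rangle.$$

By (11), the size and total variation of the bracket are bounded independently of the window. Summation by parts and $[\![c_n]\!]=0$ show that its contribution tends to zero. The last sum tends to zero uniformly because $[\![e_n]\!]=0$. Since $[\![\,|c_n|\,]\!]<\infty$, its contribution also tends to zero.

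*Case 2: $h\perp\Gamma$.* Applying (12) to $h$ and $-h$ gives

$$\sum_{\mathcal I}|c_n\langle h,x_n\rangle|\le\eta\sum_{\mathcal I}|c_n|+K\max_{\mathcal I}|c_n|\sum_{\mathcal I}\Delta_n.$$

The last term tends to zero, and $\eta$ is arbitrary. This proves (13).

**Step 6. Conclusion.** Use (7) with $p=0$, keeping only the first term of $\Lambda_n$. We have

$$\|u_n\|^2-(1-\alpha_n)\|u_n-w_n\|^2\le2\langle u_n,w_n\rangle+M\alpha_n\le2\langle u_n,x_n\rangle+M\big(\alpha_n+\sqrt{\Delta_n}\big).$$

Together with (10), this yields

$$\begin{aligned}\|x_{n+1}\|^2\le{}&(1-\tau_n)\|x_n\|^2+2\tau_n\langle u,x_n\rangle+2\langle e_n+\tau_n(u_n-u),x_n\rangle\\&+\omega_n+M\tau_n\big(\alpha_n+\sqrt{\Delta_n}\big).\end{aligned}$$

By (12) and $\tau_n\to0$, the window sums of $\tau_n\langle u,x_n\rangle$ have upper limit at most zero. The window sums of the remaining three terms tend to zero, by Step 5, by $[\![\,|\omega_n|\,]\!]=0$, and by

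$$\sum_{\mathcal I}\tau_n\sqrt{\Delta_n}\le\Big(\max_{\mathcal I}\tau_n\sum_{\mathcal I}\Delta_n\Big)^{1/2}.$$

Lemma 2 gives $x_n\to0$. □

**Remark 1.** If $\{\lambda_n\}\subset[a,b]\subset(0,1)$, then (i) says that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Taking $R_n=I$ and $e_n=0$ recovers Theorem 1 of [6].

Both classical error conditions imply $[\![\,\|e_n\|\,]\!]=0$, which is the case $b_n=c_n=0$ of (4). No criterion involving only the numbers $\|e_n\|$ and $\tau_n$ can go further. To see this, apply Step 1 of the next proof to errors that all point in one direction.

We turn to the converse. Moving a vector by slowly turning projections, and assembling a counterexample from finite pieces, are devices known from the study of products of projections [22,23].

**Theorem 2.** *Let $H$ be infinite-dimensional, let (i) hold, and suppose that $\{e_n\}$ is not admissible. Take $T_1=\dots=T_m=V=I$ and $g=0$.*

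*(a) There are maximal monotone operators $B_1,B_2$ with $0\in\Gamma$, numbers $\rho_n,\mu_n\ge1$, and orthogonal projections $R_n$ with $\Gamma\subset Fix(R_n)$, such that the sequence (5) fails to converge to $x^*=0$ for every $x_0$.*

*(b) If the $e_n$ lie in a finite-dimensional subspace, one can take $R_n=I$ for all $n$.*

**Proof. Step 1. Reductions.** With $B_1=B_2=0$ and $R_n=I$, the rule becomes $x_{n+1}=(1-\tau_n)x_n+e_n$. If $x_n\to0$, summation over windows gives $[\![e_n]\!]=0$. So these data prove both assertions unless $[\![e_n]\!]=0$, which we now assume.

Take a test sequence $\{v_n\}$ violating (2). Subtracting its weak limit, we may assume that $v_n\rightharpoonup0$. In case (b), expand the errors in a finite orthonormal basis. One coordinate of $v_n$ must already violate (2), so we may assume that $v_n$ is a multiple of a fixed unit vector $f$. In that case $\|v_n\|\to0$.

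After scaling, there are $\eta>0$ and disjoint windows $\mathcal I_j\to\infty$ such that

$$\|v_n\|\le\tfrac12,\qquad\sum_{n,n+1\in\mathcal I_j}\|v_{n+1}-v_n\|^2\le1,\qquad|\langle e_n,v_n\rangle|_{\mathcal I_j}\ge\eta.$$

Choose orthonormal vectors $h_j$ such that $h_j$ is orthogonal to $e_n$ and $v_n$ for all $n\in\mathcal I_j$. In case (b), this gives $h_j\perp f$. Let $H_0$ be the closed span of all the $e_n$, $v_n$ and $h_j$.

**Step 2. A linear model on each window.** Write $\mathcal I_j=[l,r)$. We construct a bounded skew-adjoint operator $U_j$, real numbers $\theta_n$ and orthogonal projections $R_n$ for which the finite sequence

$$\xi_l=0,\qquad\xi_{n+1}=(1-\tau_n)R_n(I+\theta_nU_j)^{-1}\xi_n+e_n\quad(n\in\mathcal I_j)\tag{14}$$

satisfies

$$\max_{l\le n\le r}\|\xi_n\|\ge\eta/4,\qquad\lim_{j\to\infty}\max_{l\le n\le r}|\langle\xi_n,h\rangle|=0\quad(h\in H).\tag{15}$$

*Case (a).* Take $U_j=0$ and $\theta_n=0$. Scale $v$ down on $\mathcal I_j$ so that $|\langle e_n,v_n\rangle|_{\mathcal I_j}=\eta$. Define unit vectors

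$$w_{n+1}=v_n+\sqrt{1-\|v_n\|^2}\,h_j\quad(n\in\mathcal I_j),\qquad w_l=w_{l+1}.$$

Let $R_n$ be the orthogonal projection onto $\mathbb Rw_n\oplus H_0^\perp$. The numbers $\sigma_n=\langle\xi_n,w_n\rangle$ satisfy

$$\sigma_{n+1}=m_n\sigma_n+\langle e_n,v_n\rangle,\qquad m_n=(1-\tau_n)\langle w_n,w_{n+1}\rangle\in[0,1].$$

Since $\sum\|w_{n+1}-w_n\|^2\le4/3$, we have $\sum(1-m_n)\le2$. Lemma 1 gives $\eta/4\le\max|\sigma_n|\le\eta$. Now

$$\xi_{n+1}=(1-\tau_n)\sigma_nw_n+e_n,$$

and $v_n\rightharpoonup0$, $h_j\rightharpoonup0$, $e_n\to0$. This proves (15).

*Case (b).* Take $R_n=I$. Put $\epsilon_n=\langle e_n,f\rangle$ and $A_j=\max_{\mathcal I_j}\|v_n\|$, so that $0<A_j\le1/2$ and $A_j\to0$. Let $\mathcal T_j$ be the compact set of real sequences $t$ on $\mathcal I_j$ with

$$|t_n|\le A_j,\qquad\sum|t_{n+1}-t_n|^2\le1.$$

Let $t^*$ maximize $|\epsilon_nt_n|_{\mathcal I_j}$ over $\mathcal T_j$. The maximum $M_j$ is at least $\eta$. Put $\varrho=\eta/M_j$ and $t=\varrho t^*$.

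For $\chi(y)=1-\sqrt{1-y^2}$, the function $y\mapsto\chi(\varrho y)$ vanishes at zero and is $2\varrho^2A_j$-Lipschitz on $[-A_j,A_j]$. Thus $\chi(t)/(2\varrho^2A_j)\in\mathcal T_j$, and

$$|\epsilon_nt_n|_{\mathcal I_j}=\eta,\qquad|\epsilon_n\chi(t_n)|_{\mathcal I_j}\le2\varrho^2A_jM_j\le2\eta A_j.\tag{16}$$

Identify the plane spanned by $h_j$ and $f$ with $\mathbb C$, so that $h_j=1$ and $f=\mathrm i$. Let $U_j$ be multiplication by $\mathrm i$ on this plane and zero on its orthogonal complement. Put

$$\varphi_l=0,\qquad\varphi_{n+1}=\arcsin t_n,\qquad\psi_n=\varphi_{n+1}-\varphi_n,\qquad\theta_n=-\tan\psi_n.$$

On the plane, $(I+\theta_nU_j)^{-1}$ is multiplication by $\cos\psi_n\exp(\mathrm i\psi_n)$. Write the planar component of $\xi_n$ as $\sigma_n\exp(\mathrm i\varphi_n)$. Then

$$\sigma_{n+1}=m_n\sigma_n+\epsilon_nt_n+\mathrm i\,\epsilon_n(1-\chi(t_n)),\qquad m_n=(1-\tau_n)\cos\psi_n\in[0,1].$$

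Since $\sum\psi_n^2\le(\pi/6)^2+4/3<2$, we again have $\sum(1-m_n)\le2$. By Lemma 1 and (16),

$$\eta/4\le\max|\operatorname{Re}\sigma_n|\le\eta,\qquad\max|\operatorname{Im}\sigma_n|\le|e_n|_{\mathcal I_j}+2\eta A_j\to0.$$

Lemma 1 also bounds the component of $\xi_n$ orthogonal to the plane by $|e_n|_{\mathcal I_j}$. Since $\max|\varphi_n|\to0$, each $\xi_n$ is a bounded multiple of $h_j$ plus a vector that tends to zero uniformly. This proves (15).

**Step 3. Writing the model with two resolvents.** For $\kappa\ge0$, put

$$L^\pm=\kappa I\pm U_j,\qquad\tilde\rho_n=\nu_n\max\{\theta_n,0\}+\kappa,\qquad\tilde\mu_n=\nu_n\max\{-\theta_n,0\}+\kappa.$$

Starting from $\xi_l=0$, define $\xi_{n+1}=\hat\xi_n+e_n$, where

$$\hat\xi_n=R_n(I+\tilde\rho_nL^+)^{-1}\big[(1-\alpha_n)(I+\tilde\mu_nL^-)^{-1}z_n\big],\qquad z_n=\lambda_n\xi_n+(1-\lambda_n)\hat\xi_n.\tag{17}$$

For $\kappa=0$, the product of the two inverses is $(I+\nu_n\theta_nU_j)^{-1}$. Since either $R_n=I$ or $U_j=0$, solving (17) gives exactly (14). At least one of the two inverses is then the identity, and each of their two outputs is one of

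$$z_n,\qquad(1-\alpha_n)z_n,\qquad\hat\xi_n,\qquad\hat\xi_n/(1-\alpha_n).$$

By (15), these outputs tend weakly to zero, uniformly over $\mathcal I_j$.

All these finitely many points depend continuously on $\kappa$. Fix $\kappa=\kappa_j>0$ so small that each differs from its value at $\kappa=0$ by less than $\min\{1/j,\eta/8\}$. Write $L_j^\pm$ for the resulting operators.

Let $\{f_i\}$ be an orthonormal basis of $H_0$. Let $F_j$ consist of the outputs of the two inverses in (17), together with the points $\pm f_i/j$ for $i\le j$. Then $F_j$ is finite, and

$$\max_{y\in F_j}|\langle y,h\rangle|\to0\qquad(h\in H).\tag{18}$$

**Step 4. Assembling the operators.** We select a subsequence of the windows and numbers $\delta_j\in(0,\kappa_j]$ such that both sets

$$G^\pm=\{(0,0)\}\cup\bigcup_{j\text{ selected}}\{(y,\delta_jL_j^\pm y):y\in F_j\}$$

are monotone. Suppose that finitely many windows have been selected. Every pair $(x,x')\ne(0,0)$ already present satisfies $\langle x',x\rangle>0$. By (18), we can choose a later $j$ such that

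$$\langle x',x-y\rangle>0$$

for all these pairs and all $y\in F_j$. For sufficiently small $\delta_j>0$, the finitely many inequalities

$$\langle x'-\delta_jL_j^\pm y,x-y\rangle\ge0$$

then hold. The new pairs are monotonically related to each other and to $(0,0)$, because $L_j^\pm$ is linear and monotone. This completes the induction.

Let $B_1$ and $B_2$ be maximal monotone extensions of $G^+$ and $G^-$. On a selected window, put

$$\rho_n=\tilde\rho_n/\delta_j\ge1,\qquad\mu_n=\tilde\mu_n/\delta_j\ge1.$$

Elsewhere put $\rho_n=\mu_n=1$ and $R_n=I$. Since $0\in\Gamma$ and $g=0$, we have $x^*=0$.

In case (a), we must check that $\Gamma\subset Fix(R_n)$. If $0\in B_1p$, monotonicity at the points $\pm f_i/j$ gives $|\langle f_i,p\rangle|\le1/j$ for every selected $j\ge i$. Hence $p\in H_0^\perp\subset Fix(R_n)$.

By construction, $J^{B_1}_{\rho_n}$ and $J^{B_2}_{\mu_n}$ agree with the inverses in (17) at the points where those inverses are applied. On each selected window, (17) is therefore a piece of an orbit of (5), started at $0$. For any other orbit, (6) gives $\|x_n-\xi_n\|\le\|x_l\|$. Consequently,

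$$\|x_l\|+\max_{l\le n\le r}\|x_n\|\ge\eta/8$$

on infinitely many windows, and $x_n\not\to0$. □

## 4. Applications

In this section $R_n=I$, so (5) is the rule of [6] with errors. For given $\{\alpha_n\}$ and $\{\lambda_n\}$ satisfying (i), call $\{e_n\}$ *harmless* if $x_n\to x^*$ for all operators, contractions $g$, starting points and remaining parameters allowed in Theorem 1.

Theorems 1 and 2 give the following criterion. *In an infinite-dimensional space, a sequence lying in a finite-dimensional subspace is harmless if and only if it is admissible.*

### 4.1. Oscillating Errors

**Theorem 3.** *Let $H$ be infinite-dimensional, $\inf\lambda_n>0$ and $\alpha_n=(n+2)^{-q}$, where $0<q\le1$. Let $e_n=\varsigma_n(n+1)^{-s}f$, where $s>0$, $\|f\|=1$ and $\varsigma_n=\pm1$.*

*(a) For constant signs, $\{e_n\}$ is harmless if and only if $s>q$.*

*(b) For alternating signs, it is harmless if and only if $s>q/2$.*

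*(c) For independent symmetric signs, it is almost surely harmless if $s>3q/4$, and almost surely not harmless if $s<3q/4$.*

**Proof.** A window starting at $l$ has $O(l^q)$ elements, all of order $l$. The longest such window has length of order $l^q$.

(a) If $s>q$, then $[\![\,\|e_n\|\,]\!]=0$. Otherwise $[\![e_n]\!]>0$. Apply Lemma 3.

(b) The vectors $b_n=-\sum_{i\ge n}e_i$ satisfy $e_n=b_{n+1}-b_n$ and $\|b_n\|\le(n+1)^{-s}$. If $s>q/2$, then $[\![\,\|b_n\|^2]\!]=0$. Otherwise $[\![\,\|e_n\|^2]\!]>0$. Again apply Lemma 3.

(c) Put $L_l=\lceil l^{q/2}\rceil$ and $Y_l=l^{q/4-s}\log l$. By Hoeffding's inequality,

$$\mathbb P\Big(\max_{1\le L\le L_l}\Big\|\sum_{l\le n<l+L}e_n\Big\|>Y_l\Big)\le2L_l\exp\big(-\tfrac14\log^2l\big).$$

These probabilities are summable, so almost surely only finitely many of the events occur.

Cut the positive integers into consecutive intervals of the form $[l,l+L_l)$. On each of them, let $a_n$ be the mean of the errors, and put $b_n=\sum_{l\le i<n}(e_i-a_i)$. This gives (4) with $c_n=0$, and eventually $\|a_n\|\le Y_l/L_l$ and $\|b_n\|\le2Y_l$. On a window starting at $l$,

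$$\sum\|a_n\|=O\big(l^{3q/4-s}\log l\big),\qquad\sum\|b_n\|^2=O\big(l^{3q/2-2s}\log^2l\big).$$

Thus $\{e_n\}$ is admissible if $s>3q/4$.

Now let $s<3q/4$, and consider $l=2^{j^2}$ for large $j$. Take a window starting at $l$ that consists of $K$ consecutive intervals $\mathcal J_1,\dots,\mathcal J_K$ of length $L_l$, with $K$ of order $l^{q/2}$. Put

$$\pi_n=\frac{\operatorname{dist}(n,\mathbb Z\setminus\mathcal J_i)}{L_l}\quad(n\in\mathcal J_i),\qquad X_i=\sum_{n\in\mathcal J_i}\pi_n\langle e_n,f\rangle.$$

The $X_i$ are independent. By Khintchine's inequality, both $\mathbb E|X_i|$ and $(\mathbb EX_i^2)^{1/2}$ are of order $l^{q/4-s}$. Chebyshev's inequality gives a constant $c>0$ such that

$$\sum_i|X_i|\ge c\,l^{3q/4-s}$$

outside an event of probability $O(1/K)$. These probabilities are summable in $j$, so almost surely the bound holds for all large $j$.

Put $v_n=l^{s-3q/4}\operatorname{sign}(X_i)\pi_nf$ on each $\mathcal J_i$, and $v_n=0$ outside the chosen windows. Then $v_n\to0$. The window starting at $l$ contributes $O(l^{2s-3q/2})$ to $\sum\|v_{n+1}-v_n\|^2$, so $\{v_n\}$ is a test sequence. Since $[\![\langle e_n,v_n\rangle]\!]\ge c$, the errors are not admissible. □

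**Remark 2.** In (c), for $s>3q/4$, one exceptional null set serves for all operators and parameters. For $s<3q/4$, the data that prevent convergence depend on the realized signs. The endpoint $s=3q/4$ is not treated. In (b), the Kushner–Clark condition holds for every $s>0$, so that condition alone is insufficient.

### 4.2. Rounding with Error Feedback

Let $Q_n:H\to H$ be rounding maps with $\|Q_nx-x\|\le\delta_n$ for all $x$. Plain rounding, $x_{n+1}=Q_n\hat x_n$, works for all such maps only if $[\![\delta_n]\!]=0$, by Remark 1. Error feedback [21] carries the rounding error over to the next step:

$$r_0=0,\qquad x_{n+1}=Q_n(\hat x_n+r_n),\qquad r_{n+1}=\hat x_n+r_n-x_{n+1}.\tag{19}$$

**Theorem 4.** *Let the operators and parameters be as in Theorem 1, and replace the last line of (5) by (19). If $[\![\delta_n^2]\!]=0$, then $x_n\to x^*$. This holds, in particular, if $\delta_n=o(\sqrt{\tau_n})$ or $\sum\delta_n^2<\infty$. If $H$ is infinite-dimensional and $[\![\delta_n^2]\!]>0$, convergence to $x^*$ fails for some operators, resolvent parameters and maps $Q_n$.*

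**Proof.** We have $e_n=r_n-r_{n+1}$ and $\|r_{n+1}\|\le\delta_n$. Lemma 3 and Theorem 1 give convergence.

For the converse, take $Q_nx=x+(-1)^n\delta_nf$ with $\|f\|=1$. Whatever the operators are, $e_n=(-1)^n(\delta_n+\delta_{n-1})f$ for $n\ge1$. Thus $[\![\,\|e_n\|^2]\!]>0$, and Lemma 3 and Theorem 2(b) apply. □

### 4.3. Incremental Convex Minimization

**Theorem 5.** *Let $\phi_1,\dots,\phi_N:H\to\mathbb R$ be strongly convex with $L$-Lipschitz gradients. Let the remaining data be as in Theorem 1, with $\{e_n\}$ admissible. In (5), replace $g$ by $g_n=I-L^{-1}\nabla\phi_{i_n}$, where*

$$\big[\!\big[\tau_n(\mathbf 1_{\{i_n=i\}}-1/N)\big]\!\big]=0\qquad(1\le i\le N).\tag{20}$$

*Then $\{x_n\}$ converges strongly to the minimizer of $\phi_1+\dots+\phi_N$ over $\Gamma$.*

**Proof.** The maps $g^{(i)}=I-L^{-1}\nabla\phi_i$ and their mean $g$ are contractions with a common coefficient. The equation $x^*=P_\Gamma g(x^*)$ is the optimality condition of the minimization problem. Moreover,

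$$\tau_n\big(g_n(x^*)-g(x^*)\big)=\sum_{i=1}^N\tau_n\big(\mathbf 1_{\{i_n=i\}}-1/N\big)g^{(i)}(x^*).$$

By (20), this sequence has the properties of $\{c_n\}$ in Lemma 3. The second part of Theorem 1 applies. □

**Remark 3.** If $\{\tau_n\}$ is nonincreasing, summation by parts proves (20) for the cyclic order. The same argument covers an arbitrary new permutation in every cycle.

## 5. Concluding Remarks

The rule of Postolache, Nandal and Chugh [6] remains strongly convergent under errors that may be much larger than its viscosity parameters. Lemma 3 identifies three sources of such errors: absolute smallness, telescoping, and averaging in finitely many directions.

In infinite-dimensional spaces, Theorem 2 shows that there are no others when the errors lie in a finite-dimensional subspace, or when the variable factor $R_n$ is allowed. We have not proved necessity for arbitrary errors with $R_n=I$, nor when $H$ is finite-dimensional. The counterexample for the original rule may use unbounded resolvent parameters, as [6] permits. Whether bounded resolvent parameters enlarge the class of harmless errors is also left open.
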